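# Work capacity of a noisy, delayed detector: sharp memory laws for overdamped feedback engines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study overdamped systems with periodic boundary conditions whose potential is switched once per measurement by a finite-state controller. The detector is any discrete memoryless channel of Shannon capacity $C>0$, and its outcomes act after any fixed delay. The system, its potentials, and the observable measured in each controller state may be designed freely. We prove that the optimal work per measurement with $M$ controller states is $k_BT\,[C-(2\pi^2+o(1))C^2/\ln^2M]$ as $M\to\infty$. Both terms depend on the noise only through $C$, and neither depends on the delay or on the sampling period. If the stored mutual information is limited instead of $M$, the constant $2\pi^2$ is replaced by one set by the first zero of the Airy function. Both laws are attained by a zipper at its melting point, fed by a feedback code. Without delay and with an observable that cannot be changed, the work stays bounded away from $k_BTC$ for every memory size.

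---

Feedback allows work to be drawn from a single heat bath. In the laboratory this is usually done in three repeated steps: a detector is read, the potential is switched, and the system relaxes until the next reading [1–3]. The detector is noisy, its outcome arrives late, and the controller has a finite memory.

Several versions of the second law limit the work of such engines. They involve the mutual information [4], the transfer entropy of the control history [5], or the unavailable information [6]. Ruiz-Pino and Prados obtained a Markovian bound that needs only the current state of the controller and improves on the transfer entropy bound [7]. Noisy feedback is examined further in Ref. [8]. These bounds are evaluated on a given engine. They do not say how much work the best engine can extract from a given detector, or how much memory it needs.

The usual way of saturating an information bound is to follow the measurements with a quasistatic protocol [9–11], which the three-step cycle excludes. Quasistatic driving is also assumed in work on controllers with few available actions [12]. For stepwise control, a Bellman recursion is available and harmonic traps have been optimised exactly [13,14]. In solvable models, delay lowers the work until none can be extracted [15].

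This Letter solves the large-memory optimisation problem for overdamped engines with freely designed potentials and observables. The limiting work is the Shannon capacity of the detector, and we find the leading correction with its exact constant. The result holds for every discrete memoryless detector of positive capacity and every fixed delay. It shows that the Markovian and transfer entropy bounds can both be made tight while the detector is used at its full rate.

We build on several earlier ideas. The relaxation inequality (4) is due to Shiraishi and Saito [16]. Corrections of order $\ln^{-2}$ of a dimension were found by Reeb and Wolf for erasure with a finite reservoir [17]. Lipka-Bartosik and Perarnau-Llobet designed a critical $n$-qubit reservoir that erases a bit with dissipation $2\pi^2/n^2$ [18]. Our working medium is a moving version of their spectrum, in the form of Kittel's zipper [19]. Our code is a finite-state version of posterior matching [20,21]. The new elements are a matching bound for all feedback engines, and a construction in which noise and delay cost nothing further at this order.

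*General Markovian framework–* The state $x$ lies in a $d$-dimensional cube with periodic boundary conditions. It performs overdamped Brownian motion with friction $\gamma$ at temperature $T=\beta^{-1}$, with $k_B=1$. The force $F(x,c)=-\partial_xV(x,c)+f(x,c)$ is smooth, and $f$ need not be conservative. The controller state $c$ takes at most $M$ values and changes only at the times $t_n=n\Delta t_{\rm m}$.

The detector has finite input and output alphabets. Given an input $a$, it returns $y$ with probability $N(y|a)$, with independent noise at each use. It is used once per period. Its input is a possibly random function of the current $x$ and $c$, which we call the *question*. An example is the side on which a particle lies of a threshold that moves with the trap. The rule $\Theta(c|x)$ of Ref. [7] corresponds to a question independent of $c$ and a controller that copies $y$.

Let $C>0$ be the capacity of $N$, and let $D$ denote relative entropy. There is an input law $p_a$, with output law $R(y)$, such that $D(N(\cdot|a)\|R)\le C$ for all $a$, with equality if $p_a>0$ [22]. We discard outcomes that never occur, so that $R>0$. We write

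$$s(a,y)=N(y|a)/R(y),\qquad B=\max_{s(a,y)>0}|\ln s(a,y)|.$$

Each outcome is obtained a time $\tau\ge0$ before the switch at which it first acts. A measurement that coincides with a switch is taken just before it. Put $d_\tau=\lfloor\tau/\Delta t_{\rm m}\rfloor+1$. We count as part of $c$ the $d_\tau-1$ outcomes that were obtained before the last switch and are still in transit. Nothing may depend on them until they arrive.

We consider states of period $\Delta t_{\rm m}$. Let $P^\mp(x,c)$ be the joint law just before and just after a switch. Both have the same marginals $P(x)$ and $P(c)$, and we drop states with $P(c)=0$. The outcome of the current period cannot affect $x$ before the switch. Hence the variables at a switch $c\to c'$ have a law of the form

$$P^-(x,c)\,\alpha(a|x,c)\,N(y|a)\,\Gamma(c'|c,y),\tag{1}$$

where $\Gamma$ is the update rule and $\alpha$ is the conditional law of the input. Equation (1) holds for every delay.

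*Thermodynamic balance–* Let $w=-\beta\langle W\rangle$ be the work extracted per period in units of $T$, where $W$ includes the work done by $f$. As in Ref. [7], the cost of running the detector and the controller is not subtracted. Let $I_\pm$ be the mutual information of $x$ and $c$ under $P^\pm$, and $\Delta_{\rm m}I=I_+-I_-$. The entropy $S_{x|c}$ grows by $\Delta_{\rm m}I$ between switches, and the absorbed heat is $Tw$. Thus [7]

$$w=\Delta_{\rm m}I-\Sigma,\qquad \Sigma=\gamma\beta\int_0^{\Delta t_{\rm m}}\!dt\sum_c\int dx\,P_t|v_t|^2,\tag{2}$$

where $P_t$ is the joint density and $v_t=(F-T\partial_x\ln P_t)/\gamma$.

Let $x_n=x(t_n)$, let $c_n$ be the state set at $t_n$, and let $\vec c_n=(c_0,\dots,c_n)$. The transfer entropy $\overline{\mathcal I}_{\vec c}$ is the long-time average of $I(x_n;c_n|\vec c_{n-1})$. The ordering of Ref. [7] persists in our setting:

$$w\le\Delta_{\rm m}I\le\overline{\mathcal I}_{\vec c}\le C.\tag{3}$$

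Indeed, put $A_n=I(x_n;\vec c_{n-1}|c_n)\ge0$, with $A_0=0$. Data processing gives

$$\Delta_{\rm m}I+A_n-A_{n-1}\le I(x_n;c_n|\vec c_{n-1})\le I(a_n;y_n|\vec c_{n-1})\le C,$$

and we average over $n$.

Since the force is static between switches, we also have [16]

$$\Sigma\ge D(P^+\|P^-).\tag{4}$$

Here is a proof that allows $f\ne0$. Put $\bar t=\Delta t_{\rm m}-t$. The continuity equation and the identity $\partial_x\ln(P_t/P_{\bar t})=\gamma\beta(v_{\bar t}-v_t)$ give

$$\frac{d}{dt}D(P_t\|P_{\bar t})=\sum_c\int P_t\,(v_t+v_{\bar t})\cdot\partial_x\ln\frac{P_t}{P_{\bar t}}=\gamma\beta\sum_c\int P_t\left(|v_{\bar t}|^2-|v_t|^2\right).$$

The divergence vanishes at $t=\Delta t_{\rm m}/2$, so it is at most $\Sigma$ at earlier times. Letting $t\to0$ and using lower semicontinuity yields Eq. (4).

*Bounds for the work–* Fix the detector, $\Delta t_{\rm m}$ and $\tau$. Let $w_{\rm mem}(M)$ be the supremum of $w$ over the dimension and size of the system, the forces, the questions, the controllers with at most $M$ states, and their periodic states. Let $w_{\rm inf}(I)$ be the same supremum with any finite number of states, under the constraint $I_-\le I$. Denote by $-a_1=-2.3381\ldots$ the first zero of the Airy function Ai.

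**Theorem 1.** *As $M\to\infty$ and $I\to\infty$, respectively,*

$$w_{\rm mem}(M)=C-\left[2\pi^2+o(1)\right]\frac{C^2}{\ln^2M},\tag{5}$$

$$w_{\rm inf}(I)=C-\left[\frac{8a_1^3}{27}+o(1)\right]\frac{C^2}{I^2}.\tag{6}$$

*Both expansions are attained with $f=0$ and $d=d_\tau$. For $\tau<\Delta t_{\rm m}$, one particle on a ring suffices.*

This is our main result, and it is proved in the next two sections. Before that, we show that the freedom to change the question cannot be dropped.

**Theorem 2.** *Suppose that $\tau=0$ and that the question does not depend on $c$. Then, for every $M$,*

$$R_{\min}\,(e^w-1)\le\sqrt{3(C-w)/2},\qquad R_{\min}=\min_yR(y).\tag{7}$$

*In particular, $w$ is bounded away from $C$ uniformly in $M$.*

*Proof.* Let $N_x$ be the law of $y$ given $x$. The chain rule gives $\Delta_{\rm m}I=I(x;y|c)-I(x;c,y|c')$. With Eqs. (2) and (4),

$$C-w\ge\langle D(N_x\|R)\rangle-w\ge I(x;y|c')+D(P^+\|P^-)+\langle D(P(y|c)\|R)\rangle.\tag{8}$$

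Imagine a second, independent reading $\tilde y$ of the same $x$. We change the law of $(y,\tilde y)$ in three steps, keeping $(y,c')$ fixed. First draw $x$ from $P^+(x|c')$. Then draw it from $P^-(x|c')$ instead. Finally draw $\tilde y$ directly from $R$.

The relative entropies of these changes are bounded by the three terms on the right of Eq. (8). By Pinsker's inequality, the total variation between the first and last laws is at most $\sqrt{3(C-w)/2}$. The function $\delta_{y\tilde y}/R(y)$ takes values in $[0,1/R_{\min}]$ and has mean $1$ under the last law. Under the first, Jensen's inequality shows that its mean is

$$\Big\langle\sum_yN_x(y)^2/R(y)\Big\rangle\ge e^{\langle D(N_x\|R)\rangle}\ge e^w.\qquad\blacksquare$$

*Work and stored information–* The upper bounds in Theorem 1 come from the fluctuations of the stochastic stored information

$$z=\ln\frac{P^-(x|c)}{P(x)},\qquad\langle z\rangle=I_-.$$

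Near capacity, each measurement shifts the distribution of $z$ by $C$, and the relaxation must shift it back. This is cheap only if the distribution is broad and smooth.

**Theorem 3.** *Take a sequence of engines with a fixed detector and $w\to C$, and scales $\Lambda\to\infty$ such that $z/\Lambda$ converges in law to $\nu$. If $\liminf\Lambda^2\Sigma<\infty$, then $\nu$ has a density $\psi^2$ with $0\le\psi\in H^1(\mathbb R)$, and*

$$\liminf\Lambda^2(C-w)\ge\liminf\Lambda^2\Sigma\ge2C^2\int\psi'^2\,du.\tag{9}$$

*Proof.* Put $\varepsilon=C-w$. Equations (2) and (3) give $\Sigma\le\varepsilon$. Under the law (1), define

$$z'=\ln\frac{P^-(x|c')}{P(x)},\qquad\xi=\ln s(a,y),\qquad\theta=z+\xi-z'.$$

Substitution in Eq. (1) gives

$$\langle e^{-\theta}\rangle\le\sum_{c,y,c'}P(c)R(y)\Gamma(c'|c,y)\int dx\,P^-(x|c')=1.$$

Let $\theta_-=\max(-\theta,0)$. Since $e^{-\theta}-1+\theta\ge\theta_-^2/2$, we obtain $\langle\theta_-^2\rangle\le2\langle\theta\rangle$. Therefore

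$$\langle|\theta|\rangle\le\langle\theta\rangle+\sqrt{8\langle\theta\rangle}.\tag{10}$$

By Eq. (4), $\langle z'-z\rangle=\Delta_{\rm m}I-D(P^+\|P^-)\ge w$. Equivalently,

$$(C-\langle\xi\rangle)+\langle\theta\rangle\le\varepsilon,\tag{11}$$

and both terms on the left are non-negative.

Let $g$ be smooth with compact support, and let $\|\cdot\|$ be the supremum norm. The mean of $\xi$ given $(x,c)$ never exceeds $C$. Hence

$$\langle g'(z)\xi\rangle\ge C\langle g'(z)\rangle-\|g'\|(C-\langle\xi\rangle).$$

We use $g(z')\ge g(z+\xi)-\|g'\||\theta|$, expand in $\xi$, and apply Eqs. (10) and (11):

$$\langle g(z')-g(z)\rangle\ge C\langle g'(z)\rangle-\|g'\|(\varepsilon+\sqrt{8\varepsilon})-\tfrac12B^2\|g''\|.$$

On the other hand, $z'$ and $z$ are the same function evaluated under $P^+$ and $P^-$. The variational inequality for relative entropy gives $\langle g(z')\rangle\le D(P^+\|P^-)+\langle e^{g(z)}-1\rangle$. So every engine obeys

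$$\Sigma\ge\big\langle Cg'(z)-e^{g(z)}+1+g(z)\big\rangle-\|g'\|(\varepsilon+\sqrt{8\varepsilon})-\tfrac12B^2\|g''\|.\tag{12}$$

Choose $g(z)=(C/\Lambda)\,G(z/\Lambda)$ with $G$ fixed. The last two terms are $o(\Lambda^{-2})$, and therefore

$$\liminf\frac{\Lambda^2\Sigma}{C^2}\ge J\equiv\sup_{G\in C_c^\infty}\int\left(G'-\tfrac12G^2\right)d\nu.$$

The last step is Huber's characterisation of the Fisher information [23]. Optimising over multiples of $G$ gives $(\int G'd\nu)^2\le2J\int G^2d\nu$. By the Riesz theorem, the distributional derivative of $\nu$ is $\chi\nu$ for some $\chi$ with $\int\chi^2d\nu\le2J$. Thus $\nu$ has an absolutely continuous density $\psi^2$. For every $\delta>0$, the derivative of $\sqrt{\psi^2+\delta}$ has squared $L^2$ norm at most $J/2$. Letting $\delta\to0$ gives $2\int\psi'^2\le J$. $\blacksquare$

We now deduce the upper bounds in Theorem 1. It suffices to consider sequences along which $\Lambda^2(C-w)$ is bounded. We always have $\langle e^{-z}\rangle\le1$. Since $z\le-\ln P(c)$, we also have $\langle e^z\rangle\le M$.

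For $\Lambda=\ln M$, the laws of $z/\Lambda$ are therefore tight, and every limit is supported on $[0,1]$. Then $\psi(0)=\psi(1)=0$, and Wirtinger's inequality gives $\int\psi'^2\ge\pi^2$. This is the upper bound in Eq. (5).

For $\Lambda=I$, the laws are again tight, and every limit is supported on $[0,\infty)$ with mean at most $1$. The Dirichlet operator $-\partial_u^2+\omega^3u$ on the half-line has lowest eigenvalue $a_1\omega^2$. Choosing $\omega=2a_1/3$,

$$\int\psi'^2\ge a_1\omega^2-\omega^3=\frac{4a_1^3}{27}.\tag{13}$$

This is the upper bound in Eq. (6). Equality holds for $\psi\propto{\rm Ai}(\omega u-a_1)$, whose mean is $1$ by the virial theorem. The same two variational problems appear in quantum phase estimation [24].

The minimisers are unique, which fixes the statistics of all optimal engines. Along any sequence that attains Eq. (5), the law of $z/\ln M$ converges to

$$2\sin^2(\pi u)\,du,\qquad0\le u\le1.\tag{14}$$

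Moreover, Eq. (9) forces $C-\Delta_{\rm m}I=o(\ln^{-2}M)$ along such a sequence. To leading order, the whole loss is entropy produced during relaxation.

*Application to a model information engine–* Fix a smooth $\psi\ge0$ with compact support in $(0,1)$ and $\int\psi^2=1$. For large integers $m$, and with $C_2=C/\ln2$, we construct engines that satisfy

$$\ln M\le m\ln2+o(m),\tag{15}$$

$$I_-\le m\ln2\left[\int u\psi^2+o(1)\right],\tag{16}$$

$$C-w\le\left[2\int\psi'^2+o(1)\right]\frac{C_2^2}{m^2}.\tag{17}$$

These estimates complete the proof of Theorem 1. For Eq. (5), let $\psi$ approach $\sqrt2\sin\pi u$ in $H^1$. For Eq. (6), note that $(\int u\psi^2)^2\int\psi'^2$ is scale invariant. It approaches $4a_1^3/27$ when the Airy ground state is truncated, smoothed and rescaled into $(0,1)$.

The medium consists of $d=d_\tau$ particles, each on a ring divided into $2^{m^5}$ equal cells. The *digits* of a particle are the binary digits of its cell number, least significant first. Walls placed every $2^j$ cells leave the first $j$ digits free and freeze the others.

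We first describe an idealised *cell engine*. Each $c$ fixes the walls and an energy $E_c=\beta V(\cdot,c)$ that is constant on cells. Questions involve only frozen digits. During each period, the position is redrawn from the weight $e^{-E_c}$ within the box enclosed by the walls. Walls cost no work. The controller repeats runs of a fixed length, and each run starts afresh with one period without walls and with $E_c=0$. The phase of its clock is uniform in the periodic state.

We need two lemmas, both proved in the End Matter. *Negligible* means smaller than every power of $1/m$. Put $r=\lceil m^{1/4}\rceil$ and $\ell=\lceil m^{1/2}\rceil$.

**Lemma 1.** *There is a reader with $e^{O(\ell)}$ states that asks $m^4$ questions about $m^5$ independent fair digits, each after receiving the previous outcome, and that may halt early. After $r+(j+1)\ell$ outcomes, $j\ge1$, it releases a packet of $O(\ell)$ guesses for the next digits. Later questions do not involve those digits. Outside an event of negligible probability, it does not halt, all guesses are correct, and all packets have length $\ell C_2[1+O(m^{-1/16})]$. The mean total length is $m^4C_2+O(\ell)$.*

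**Lemma 2.** *The values of $w$ and $I_-$ for a cell engine are limits of their values for engines with smooth potentials, $f=0$, and the same controller, $d$, $\Delta t_{\rm m}$ and $\tau$.*

The first period of a run randomises all digits, which are then frozen. For the next $dm^4$ periods, the detector serves $d$ readers in turn, one per particle. Each reader thus receives its outcome before its next turn. If a reader halts, we set $E_c=0$ for the rest of the run.

The packets are joined into one list, in order of release. Let $\hat\sigma_i$ be its $i$th entry, and let $\sigma_i$ be the current value of the corresponding digit. Let $L_j$ be the length of the list after $j$ rounds of packets. Until $L_{j-1}\ge m$, we keep $E_c=0$. From then on, a marker $\kappa$ advances from $L_{j-1}$ to $L_j$ in equal steps during the $d\ell$ periods that follow round $j$. When all readers succeed, every step is $\Delta\kappa=C_2+o(1)$.

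With $K=\lfloor\kappa\rfloor$, the digits $\sigma_1,\dots,\sigma_K$ are free and all others are frozen. Let $k$ be the largest index in $(K-m,K]$ with $\sigma_k\ne\hat\sigma_k$, and put $k=K-m$ if there is none. The energy is

$$E_c=-(\kappa-k)\ln2-\ln\rho\!\left(\frac{\kappa-k}{m}\right),\qquad\rho=\psi^2+m^{-2}.\tag{18}$$

This is a zipper with $K-k$ closed links. The binding energy of each link cancels the entropy that the link removes, so the zipper is at its melting point.

The controller stores a clock, the readers, the outcomes in transit, and the $m+O(\ell)$ entries of the list beyond $K-m$. It also stores the end points of the $O(m/\ell)$ packets that contain those entries. This takes $m+O(\sqrt m\ln m)$ bits, which proves Eq. (15).

To compute the work, condition on initial digits and outcomes for which all readers succeed. The outcomes do not depend on the redrawn digits, so these remain in equilibrium. There are $2^{k-1}$ free configurations for each $k>K-m$, and $2^{K-m}$ for $k=K-m$. Hence $k$ has the law

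$$q_k=\rho_k/Z,\qquad\rho_k=\rho((\kappa-k)/m),\qquad Z=m+o(m),$$

except that the lowest value of $k$ has twice this weight.

Let primes denote values after a switch. The newly freed digits agree with the list, so $k$ is unchanged unless $k<K'-m$. That event has probability $O(m^{-3})$ and gives an energy change $O(1)$, because $\psi$ vanishes near $1$. The mean work extracted at the switch is thus

$$\Delta\kappa\ln2+\sum_kq_k\lambda_k+O(m^{-3}),\qquad\lambda_k=\ln(\rho_k'/\rho_k).\tag{19}$$

By Poisson summation, $\sum_k\psi^2((\kappa-k)/m)=m+O(m^{-2})$ uniformly in $\kappa$. It follows that $\sum_kq_k(e^{\lambda_k}-1)=O(m^{-3})$.

A non-negative function obeys $(d\psi/du)^2\le2\|\psi''\|\psi$. Hence $|d\ln\rho/du|=O(\rho^{-1/4})=O(m^{1/2})$, and $\lambda_k=O(m^{-1/2})$. We may therefore use $e^\lambda-1-\lambda=[2+o(1)](e^{\lambda/2}-1)^2$ uniformly in $k$:

$$-\sum_kq_k\lambda_k=\frac{2+o(1)}{m}\sum_k\left(\sqrt{\rho_k'}-\sqrt{\rho_k}\right)^2+O(m^{-3})\le\left[2\int\Big(\frac{d\psi}{du}\Big)^2+o(1)\right]\frac{C_2^2}{m^2}.\tag{20}$$

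In the last step, the increments of $\sqrt\rho$ are bounded by those of $\psi$, which leaves a Riemann sum.

By Lemma 1, the marker advances on average by $dm^4C_2+O(m)$ per run. Since $|E_c|=O(m)$, turning the zipper on and off costs $O(m)$, and failures of the readers cost a negligible amount. Summing Eq. (19) over the run and dividing by its length $dm^4+1$ proves Eq. (17). Equation (16) is proved in the End Matter.

*Discussion–* Theorem 1 gives the detector a figure of merit that does not refer to a particular engine. Its maximal power is $TC/\Delta t_{\rm m}$, and engines that approach this power also saturate every inequality in Eq. (3). With an error-free binary detector and $m$ bits of memory, the optimal work per measurement is $T[\ln2-(2\pi^2+o(1))/m^2]$.

Two features are specific to feedback. First, the correction contains neither the variance of the information gained per measurement nor the entropy of the outcomes. The controller stores decoded digits instead of raw outcomes, and it averages their rate of arrival. Second, a fixed delay costs nothing at this order, because the measured digits stay frozen while older ones deliver work. The losses found in specific delayed models [15] can thus be avoided by a suitable medium.

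Equation (14) shows that the large fluctuations of the zipper are necessary. In every sequence of engines that attains Eq. (5), the stored information fluctuates over the whole range of the memory.

These results are limits of principle. The construction uses very fine potentials and questions, high walls and a freely chosen ring size. The upper bounds remain valid under any restriction on these, but they need not remain sharp. The bounds also rely on having one switch per measurement and no inertia. Questions of limited spatial resolution, and delays that grow with the memory, are left open.

## End Matter

*Reading frozen digits–* We prove Lemma 1. We first give the reader unlimited memory and let it ask about a number $X$ uniform in $[0,1)$, whose binary expansion lists the digits.

**Step 1: contraction.** Keep only the inputs with $p_a>0$. Since $C>0$, some outcome $y_*$ has $s(a,y_*)$ non-constant. Order the inputs so that $s(a,y_*)$ is non-decreasing. Divide $[0,1]$ into consecutive intervals $J_a$ of lengths $p_a$.

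Let $\Phi_y$ be the distribution function with density $s(a,y)$ on $J_a$. Then $\sum_yR(y)\Phi_y(u)=u$. Also, $\Phi_{y_*}(u)<u$ on $(0,1)$, because $\Phi_{y_*}$ is convex and not linear there. For $\phi(u)=\sqrt{u(1-u)}$, there is $\eta<1$ such that

$$\sum_yR(y)\,\phi(\Phi_y(u))\le\eta\,\phi(u).\tag{21}$$

Indeed, the left side divided by $\phi(u)$ is continuous, and it is below $1$ on $(0,1)$ by strict concavity. Its limits at $0$ and $1$ are $\sum_yR(y)\sqrt{s(a,y)}$ for the first and last input. These are below $1$ because $s(a,y_*)\ne1$ for both inputs.

For a word $\mathbf y=y_1\ldots y_j$, let $\mu_{\mathbf y}$ be the law with distribution function $\Phi_{\mathbf y}=\Phi_{y_j}\circ\cdots\circ\Phi_{y_1}$. Let $\hat a$ maximise $\mu_{\mathbf y}(J_a)$, and put $\epsilon(\mathbf y)=1-\mu_{\mathbf y}(J_{\hat a})$. Comparing with an interval that contains a median gives $\epsilon(\mathbf y)\le\sum_u\phi(\Phi_{\mathbf y}(u))$, where $u$ runs over the end points of the $J_a$. For independent letters of law $R$, Eq. (21) then yields

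$$\langle\epsilon(\mathbf y)\rangle=O(\eta^j).\tag{22}$$

The mean of $\mu_{\mathbf y}(J_a)$ given $y_1$ is $p_as(a,y_1)$. So $\sum_a\mu_{\mathbf y}(J_a)\ln s(a,y_1)$ has mean $C$. It differs from $\ln s(\hat a,y_1)$ by at most $2B\epsilon$, and hence

$$\langle\ln s(\hat a,y_1)\rangle=C+O(\eta^j).\tag{23}$$

**Step 2: the reader.** It holds two numbers $b,h$ and the word $\mathbf y$ of its last $r$ outcomes. Its *belief* is the law of $b+2^{-h}U$ with $U\sim\mu_{\mathbf y}$. Initially $b=h=0$ and the word is empty. The question is the input $a$ for which

$$\Phi_{\mathbf y}\big(2^h(X-b)\big)\in J_a.\tag{24}$$

If $X$ follows the belief, the left side is uniform. The outcome $y$ then has law $R$, and Bayes' rule replaces $\mu_{\mathbf y}$ by $\mu_{\mathbf yy}$. During the first $r$ steps, this is the whole update.

Afterwards, write $\mathbf yy=y_1\mathbf y'$ and compute $\hat a$ for this word. On $J_{\hat a}$, the map $\Phi_{y_1}$ is affine with slope $s=s(\hat a,y_1)>0$. Let $u\mapsto u_0+u/s$ be the inverse affine map. The image of $\mu_{\mathbf y'}$ under it agrees with $\mu_{\mathbf yy}$ on $J_{\hat a}$. Therefore the update

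$$(b,h,\mathbf y)\to(b+2^{-h}u_0,\ h+\log_2s,\ \mathbf y')$$

departs from Bayes' rule by at most $\epsilon(\mathbf yy)$ in total variation.

We round $\log_2s$ to a multiple of $2^{-\ell}$, and the new $b$ down to a multiple of $2^{-\ell-\lceil h\rceil}$, with the new $h$. The density of $\mu_{\mathbf y'}$ has $O(r)$ constant pieces and is at most $e^{Br}$. Rounding thus adds a negligible error $O(re^{Br}2^{-\ell})$.

**Step 3: reliability.** Compare the true joint law of $X$ and the outcomes with an ideal law. In the ideal law, the outcomes are independent with law $R$, and $X$ is drawn from the current belief. Adding a measurement cannot increase the total variation distance between them. By Eq. (22), each update adds a negligible amount. The distance is therefore negligible throughout the $m^4$ steps.

Count the time $t$ from the end of the first $r$ steps. Under the ideal law, the increments of $h$ are bounded functions of $r+1$ consecutive outcomes. By Eq. (23), their mean is $C_2$ up to a negligible error. Outside an event of negligible probability, the following hold:

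1. $0\le X-b_t\le2^{-h_t}$ for all $t$.
2. $|h_{t'}-h_t-(t'-t)C_2|\le\ell m^{-1/16}$ whenever $0\le t'-t\le\ell$.
3. The first $m^5$ digits of $X$ contain no run of $r$ zeros.

At each time, the first property holds surely under the ideal law, and we take a union bound. For the second, split the increments into $r+1$ independent subsequences. Hoeffding's inequality bounds each failure probability by $2\exp(-{\rm const}\cdot m^{1/8})$. The third fails with probability at most $m^52^{-r}$.

Put $n_j=\lfloor h_{j\ell}\rfloor$. At time $(j+1)\ell$, the reader releases the digits $n_{j-1}+1,\dots,n_j$ of $b$. By property 2, the packet has the stated length, and $h\ge n_j+r$ from then on. If the packet were wrong, a multiple of $2^{-n_j}$ would lie in $(b,X]$. By property 1, the digits $n_j+1,\dots,n_j+r$ of $X$ would all vanish, which contradicts property 3. The mean total length follows from the mean increment of $h$.

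**Step 4: finite memory.** There are only $e^{O(m^4)}$ possible questions, and each is a step function of $X$ with a bounded number of jumps. Truncating $X$ to $m^5$ digits therefore changes no input, except with negligible probability. It preserves property 1, since $b$ has fewer than $m^5$ digits.

After releasing packet $j$, the reader keeps only $b$ modulo $2^{-n_j}$. It replaces $X-b$ in Eq. (24) by its residue modulo $2^{-n_j}$. By properties 1 and 2 this changes nothing, and the question no longer involves released digits.

The state consists of the step counter, $\mathbf y$, $h$, two packet end points and the residue of $b$. Under property 2 we have $h-n_j=O(\ell)$, so the state fits in $O(\ell)$ bits. The reader halts if it leaves the set of states reachable under property 2. $\blacksquare$

*Smooth potentials–* We prove Lemma 2. The cell engine is fixed, and constants may depend on it. Rescale the domain to the unit torus, and time so that the diffusion constant is $1$. Given a small $\delta$, choose the physical ring size so that one period lasts $t_*=\delta^{-1/2}$.

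Call the points within $2\delta$ of a cell face the *layer*. Smooth $E_c$ inside the layer, keeping its bounds. Add a smooth barrier with values in $[0,2\ln(1/\delta)]$, which is maximal within $\delta$ of the walls and zero beyond $2\delta$. This defines $\beta V(\cdot,c)$. Its Gibbs density $\pi_c$ is bounded above everywhere, and bounded below outside the barriers, uniformly in $\delta$. Write $\mathcal E(\varphi)=\int|\partial_x\varphi|^2\pi_c$.

After the flat period that opens a run, the density tends uniformly to $1$ as $\delta\to0$. At each later switch, set aside the mass in the layer. What remains is $\varphi\pi_c$ with $\varphi$ bounded, and the maximum principle keeps $\varphi$ bounded during the period. A run has a fixed number of switches. Hence, apart from a mass $O(\delta)$, all densities stay bounded. The layer contributes only $O(\delta\ln(1/\delta))$ to the work.

It remains to follow a density $\varphi\pi_c$, with $\varphi$ bounded, through one period.

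The box does not change. For a given box, let $\zeta$ vanish outside it and rise linearly to $1$ at distance $\delta$ from its walls. Then $\mathcal E(\zeta)=O(\delta)$. By the spectral theorem, in equilibrium,

$$\langle[\zeta(x_t)-\zeta(x_0)]^2\rangle\le2t\,\mathcal E(\zeta)=O(\delta^{1/2}),\qquad t\le t_*.$$

Since $\varphi$ is bounded, the boxes at the measurement and at the end of the period equal the initial one with probability tending to $1$.

Within each box, the position equilibrates. The spectral theorem also gives $\mathcal E(\varphi_{t_*})=O(1/t_*)$ for the evolved ratio. By the Poincaré inequality on each box with its barriers removed, $\varphi_{t_*}$ is within $O(t_*^{-1/2})$ of a constant there in $L^2$.

By induction over the run, the joint law of $(x,c,c')$ converges in total variation to that of the cell engine. The work $w=\beta\langle V(x,c)-V(x,c')\rangle$ therefore converges. So does $I_-$, because $c$ takes finitely many values. $\blacksquare$

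*Information stored by the zipper–* We finally prove Eq. (16). The position is uniform within its cell, so we identify $x$ with its $dm^5$ digits.

Conditioning on the clock lowers $I_-$ by at most $O(\ln m)$. In a successful run, the zipper is on except during a fixed set of clock phases of relative size $O(m^{-3})$. At those phases we use $I_-\le\ln M$.

At any other phase, let $x_{\rm fr}$ be the frozen digits. Outside a negligible event, the initial digits are determined by $c$, by $x_{\rm fr}$, and by the $K-m$ entries of the list that the controller has forgotten. Hence

$$dm^5\ln2\le\ln M+S(x_{\rm fr}|c)+\langle K-m\rangle\ln2+O(1).$$

Given $c$, $x_{\rm fr}$ and $k$, the first $k-1$ digits of the list are uniform. Hence

$$S(x|c)\ge S(x_{\rm fr}|c)+\langle k\rangle\ln2-O(1).$$

Combining these with $S(x)\le dm^5\ln2$ gives

$$I(x;c)\le\ln M-m\ln2+\langle K-k\rangle\ln2+O(1).$$

Under the law $q_k$, $\langle K-k\rangle=m\int u\psi^2+o(m)$. Together with Eq. (15), this proves Eq. (16) and completes the proof of Theorem 1. $\blacksquare$
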